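# The Number of Scenarios Needed to Preserve the Variational Function of a Stochastic Program

Claude

*Autonomous unpublished manuscript*

#### ABSTRACT

A convex stochastic program is considered under perturbation of $m$ parameters, such as $m$ right-hand sides. The program has $H$ random stages and passes $d$ bounded variables from each stage to the next. Its recourse functions and its variational function are assumed Lipschitz, with normalized constants. It is shown that, whatever the distribution, a reweighted subtree with about $(d\varepsilon^{-\gamma})^H$ scenarios reproduces the optimal value within $\varepsilon$ for all perturbations at once. Here $\gamma=2m/(m+2)$ for $m\ge2$ and $\gamma=1/2$ for $m=1$. For fixed $m$ and $H$, and $d\ge4\log_2(1/\varepsilon)$, this size is best possible for reweighted subtrees, up to powers of $\log(1/\varepsilon)$. The results are applied to two-stage programs with fixed recourse, finite variance and bounded polyhedral feasibility sets. For $m\ge 3$, most Lipschitz convex functions are not the variational function of any such program.

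## 1. INTRODUCTION

Theorem 1 below determines, up to logarithmic factors, how many scenarios of a convex stochastic program must be kept if its optimal value is to be nearly correct for every perturbation in an $m$-dimensional set. The upper bound rests on Theorem 2, which says that a small subtree can preserve prescribed Lagrange multipliers exactly and their duality gaps approximately. As in Walkup and Wets [17], the optimal value as a function of the perturbation is called the *variational function*. For a broad class of programs with fixed recourse, they showed that this function is convex and Lipschitz on a polyhedron, and deduced that multipliers exist. We shall see that the same Lipschitz property controls the number of scenarios.

Earlier bounds approximate either the distribution or the whole expected recourse function. Reduction in a transportation distance [5,10,13] has an exponent which depends on the dimension of the random data. Sampling uses about $d\varepsilon^{-2}$ branches at each node [15]. Henrion and Römisch [6] formulated scenario generation as best approximation of the expected recourse function. For recourse functions of the form $|\langle a,x\rangle-b|$, $x\in R^d$, this is the approximation of a zonoid by zonotopes, and the optimal number of terms has order $\varepsilon^{-2d/(d+3)}$ for fixed $d$ [1,9,16]. That exponent tends to the sampling exponent 2 as $d$ grows. The exponent found here,

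$$
\gamma=\min\Big\{\frac m2,\ \frac{2m}{m+2}\Big\},
$$

depends only on the number of perturbed parameters. It is smaller than $2d/(d+3)$ whenever $d>3m/2$, and it applies to general convex recourse and any number of stages.

Programs are described recursively. A *program of depth* 0 is a convex function, regarded as its own variational function. A *program of depth* $H\ge1$ has the form

$$
\phi(u)=\inf_x z(u,x),\qquad z(u,x)=g(u,x)+\int\phi_\xi(x)\,P(d\xi). \tag{1}
$$

The function $g$ is proper, convex and lower semicontinuous, and $g=z=+\infty$ unless $x$ lies in a compact convex set $K\subset R^d$. The probability measure $P$ is arbitrary. For each outcome $\xi$, the function $\phi_\xi$ is the variational function of a program of depth $H-1$ with parameter $x$. Thus a two-stage program has depth 1. Variables which are not passed to the next stage can be minimized out and do not count toward $d$.

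We assume throughout that $\phi_\xi(x)$ is finite and integrable for $x\in K$. We also assume that, in some norm for which $K$ has diameter at most 1, $\phi_\xi$ is Lipschitz on $K$ with a measurable constant $B(\xi)$ satisfying $\int B\,dP\le V$. The same $d$ and $V$ must serve at all nodes, but all other data may depend on the history. The program is *normalized* if $V\le1$, the set $U=\{\phi<+\infty\}$ is compact, and $\Lambda\le1$, where $\Lambda$ is the Euclidean Lipschitz constant of $\phi$ on $U$ times the diameter of $U$. Finite values of $V$ and $\Lambda$ can be normalized by a change in the unit of cost.

A *reduction* of (1) replaces $P$ by a probability measure on finitely many of its outcomes, and replaces each retained subprogram by a reduction of it. Programs of depth 0 are left unchanged. The result is a finite tree, whose leaves are its *scenarios*. Its *branching* is the largest number of outcomes retained at a node. Its objective and variational function are denoted by $\hat z$ and $\hat\phi$.

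The two theorems are proved in §§2 and 3. In §4 they are applied to programs with fixed recourse, where $\gamma$ also appears as an exponent of metric entropy.

THEOREM 1. *Consider normalized programs of depth $H\ge1$ with $u\in R^m$, $m\ge1$.*

(i) *For $0<\varepsilon\le1/2$, every such program has a reduction with $|\hat\phi-\phi|\le\varepsilon$ on $U$ and branching at most*
$$
n=C\,d\,(\varepsilon^{-1}\log\varepsilon^{-1})^{\gamma},
$$
*hence with at most $n^H$ scenarios. The constant $C$ depends only on $H$.*

(ii) *If $m\ge2$, the reduction in* (i) *can be chosen so that, for every $u\in U$, every minimizer $x$ of $\hat z(u,\cdot)$ satisfies $z(u,x)\le\phi(u)+\varepsilon$.*

(iii) *There is a constant $c=c(m,H)>0$ with the following property. If $0<\varepsilon\le c$ and $d\ge4\log_2\varepsilon^{-1}$, there is a normalized program, with polyhedral costs and finitely many outcomes, for which every reduction with $|\hat\phi-\phi|\le\varepsilon$ on $U$ has at least*
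$$
\big[\,c\,d\,(\varepsilon\log\varepsilon^{-1})^{-\gamma}\big]^H
$$
*scenarios.*

THEOREM 2. *Consider a program* (1) *of depth $H$, not necessarily normalized. Let $a_1,\dots,a_N$ be affine functions with $a_i\le\phi$ and $a_i(u_i)=\phi(u_i)$ at given points $u_i$. Put $\sigma=19\sqrt{V\log(3N)/N}$. There is a reduction with branching at most $160Nd$ such that, for every $i$,*

(i) *$a_i\le\hat\phi$ and $a_i(u_i)=\hat\phi(u_i)$;*

(ii) *wherever $g(u,x)$ is finite,*
$$
\Big|\sqrt{\hat z(u,x)-a_i(u)}-\sqrt{z(u,x)-a_i(u)}\Big|\le H\sigma. \tag{2}
$$

## 2. PROOF OF THEOREM 2

DEFINITIONS. The Euclidean norm is written $|\cdot|$, and $t_+=\max\{t,0\}$. The set of subgradients of a convex function $f$ at $x$ is $\partial f(x)$. The slope $u_i^*$ of $a_i$ belongs to $\partial\phi(u_i)$, so up to sign it is an optimal multiplier for the program perturbed by $u_i$. The difference $z(u,x)-a_i(u)$ is the duality gap between this multiplier and the decision $x$ in the program perturbed by $u$.

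The first lemma is the partial coloring theorem of Lovett and Meka [8, Theorem 4]. Their tolerance parameter has been removed by compactness.

LEMMA 1. *Let $I$ be a finite set. Suppose finitely many vectors $v_j\in R^I$ and numbers $\tau_j\ge0$ are given, with $\sum_j\exp(-\tau_j^2/16)\le|I|/16$. Then there is a $\chi\in[-1,1]^I$, at least half of whose coordinates are $\pm1$, such that $|\langle\chi,v_j\rangle|\le\tau_j|v_j|$ for all $j$.*

The next proof follows Matoušek [9] and Siegel [16] in repeatedly coloring atoms of small weight. The form of the error is that of the sensitive approximations of [2]. For our purpose it is essential that many integrals are also preserved exactly.

LEMMA 2. *Let $K\subset R^d$ have diameter at most 1 in some norm, and let $B\ge0$ satisfy $\int B\,dP\le V$. For $i=1,\dots,N$, let $\Delta_i(x,\xi)\in[0,B(\xi)]$ be measurable in $\xi$ and Lipschitz in $x\in K$ with constant $B(\xi)$. Let $N(d+1)$ further integrable functions of $\xi$ be given. Then there is a probability measure $\nu$ on at most $160Nd$ outcomes which gives these further functions the same integrals as $P$, and for which*

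$$
\Big|\Big(\int\Delta_i(x,\xi)\,d\nu\Big)^{1/2}-\Big(\int\Delta_i(x,\xi)\,dP\Big)^{1/2}\Big|\le13\sqrt{\frac{V\log(3N)}N} \tag{3}
$$

*for all $i$ and all $x\in K$.*

Proof. By comparison of volumes, $K$ has a $(1/N)$-net $X$ with at most $(3N)^d$ points. Richter's theorem [11] states that the integrals of finitely many integrable functions can be reproduced by a probability measure of finite support. Apply it to the given functions, to $B$, and to the $\Delta_i(x,\cdot)$ with $x\in X$.

Suppose the current measure has $M>160Nd$ atoms $\xi_l$, with weights $w_l$. The set
$$
I=\{l\mid w_lB(\xi_l)\le2V/M\}
$$
has at least $M/2$ elements. We apply Lemma 1 to vectors of the form $(w_lf(\xi_l))_{l\in I}$. The threshold is 0 when $f$ is $1$, $B$, or one of the given functions. It is $\tau=\sqrt{32d\log(3N)}$ when $f=\Delta_i(x,\cdot)$ with $x\in X$. Since $N|X|\le(3N)^{2d}$, the sum in Lemma 1 is at most
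$$
N(d+1)+3\le5Nd\le|I|/16.
$$

After replacing $\chi$ by $-\chi$ if necessary, at least $M/8$ of its coordinates equal $-1$. Replace $w_l$ by $w_l(1+\chi_l)$ for $l\in I$. The result is a probability measure with at most $7M/8$ atoms, and the integrals of $B$ and of the given functions are unchanged.

Fix $i$ and $x\in X$, and let $S$ and $S'$ be the integrals of $\Delta_i(x,\cdot)$ before and after this step. Since $0\le\Delta_i\le B$,
$$
\sum_{l\in I}w_l^2\Delta_i(x,\xi_l)^2\le\frac{2V}M\,S .
$$
Hence $|S'-S|\le\tau\sqrt{2VS/M}$, and therefore $|\sqrt{S'}-\sqrt S|\le\tau\sqrt{2V/M}$.

Repeat the step until at most $160Nd$ atoms remain. Since $\sum_{j\ge0}(7/8)^{j/2}<16$, the total change in $\sqrt S$ is at most
$$
16\tau\sqrt{\frac{2V}{160Nd}}\le11\sqrt{\frac{V\log(3N)}N}.
$$
Finally, both integrals in (3) are Lipschitz in $x$ with constant $V$. Passing from $X$ to $K$ therefore adds at most $2\sqrt{V/N}$. ∎

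We now prove Theorem 2 by induction on $H$. Taking infima over $x$ in (2) gives

$$
\Big|\sqrt{\hat\phi-a_i}-\sqrt{\phi-a_i}\Big|\le H\sigma\quad\text{wherever }\phi\text{ is finite}. \tag{4}
$$

Only part (i) and (4) will be needed for the subprograms, and both are trivial at depth 0.

Let $H\ge1$. Restricting the parameter of each subprogram to $K$ does not affect (1), so we may suppose that $\phi_\xi=+\infty$ off $K$. The function
$$
\bar\phi_\xi(x)=\inf_{x'\in K}\{\phi_\xi(x')+B(\xi)\|x-x'\|\}
$$
is convex and Lipschitz on $R^d$ with constant $B(\xi)$. It is integrable in $\xi$ and agrees with $\phi_\xi$ on $K$. Put $F=\int\bar\phi_\xi\,dP$.

By compactness, $z(u_i,\cdot)$ has a minimizer $x_i\in K$. Then $(u_i,x_i)$ minimizes $g(u,x)+F(x)-a_i(u)$. Since $F$ is finite everywhere, the sum rule gives $x_i^*\in\partial F(x_i)$ with $(u_i^*,-x_i^*)\in\partial g(u_i,x_i)$. Thus
$$
G_i(u,x)=g(u,x)-g(u_i,x_i)-\langle u_i^*,u-u_i\rangle+\langle x_i^*,x-x_i\rangle\ge0 .
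$$

Every subgradient of an everywhere finite integral of convex functions is the integral of a measurable selection of subgradients [12]. Hence $x_i^*=\int x_i^*(\xi)\,dP$ with $x_i^*(\xi)\in\partial\bar\phi_\xi(x_i)$. Define
$$
a_{i\xi}(x)=\phi_\xi(x_i)+\langle x_i^*(\xi),x-x_i\rangle,\qquad\Delta_i(x,\xi)=\phi_\xi(x)-a_{i\xi}(x).
$$
On $K$, the function $\Delta_i(\cdot,\xi)$ takes values in $[0,2B(\xi)]$ and is Lipschitz with constant $2B(\xi)$. The duality gap splits into nonnegative parts:

$$
z(u,x)-a_i(u)=G_i(u,x)+\int\Delta_i(x,\xi)\,dP. \tag{5}
$$

Apply Lemma 2 with $2B$ and $2V$, taking as the further functions the $\phi_\xi(x_i)$ and the coordinates of the $x_i^*(\xi)$. We obtain a measure $\nu$ for which the left side of (3) is at most $\sigma$. For each atom $\xi$ of $\nu$, reduce the corresponding subprogram by the induction hypothesis, using the affine functions $a_{i\xi}$ and the points $x_i$. Put $\hat\Delta_i=\hat\phi_\xi-a_{i\xi}$. Then on $K$,
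$$
\hat\Delta_i\ge0,\qquad\hat\Delta_i(x_i,\xi)=0,\qquad\big|\hat\Delta_i^{1/2}-\Delta_i^{1/2}\big|\le(H-1)\sigma .
$$

Because $\int a_{i\xi}\,d\nu=\int a_{i\xi}\,dP$, the reduced program satisfies

$$
\hat z(u,x)-a_i(u)=G_i(u,x)+\int\hat\Delta_i(x,\xi)\,d\nu \tag{6}
$$

with the same $G_i$ as in (5). The right side is nonnegative and vanishes at $(u_i,x_i)$. This proves part (i).

By (3) and the triangle inequality in $L^2(\nu)$, the square roots of the integrals in (5) and (6) differ by at most $H\sigma$. Adding the same nonnegative number under two square roots does not increase their difference. This proves part (ii). ∎

## 3. DERIVATION OF THEOREM 1

The affine functions are chosen by an argument of Dudley [4].

LEMMA 3. *For a normalized program and any $N\ge1$, there are affine functions $a_1,\dots,a_N$ as in Theorem 2 such that $\min_i(\phi-a_i)\le16N^{-2/m}$ on $U$.*

Proof. After rescaling $u$, we may suppose that $U$ has diameter at most 1 and that $\phi$ has a convex extension $\bar\phi$ from $U$ to $R^m$ with Lipschitz constant 1. Let $\Gamma$ be the set of pairs $(u,u^*)$ with $u\in U$ and $u^*\in\partial\bar\phi(u)$. If $a_i$ is the support determined by $(u_i,u_i^*)\in\Gamma$, then for every $(u,u^*)\in\Gamma$,

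$$
\phi(u)-a_i(u)\le\langle u^*-u_i^*,u-u_i\rangle\le\tfrac14|(u+u^*)-(u_i+u_i^*)|^2. \tag{7}
$$

The sums $u+u^*$ lie in a ball of radius 2. Choose a maximal set of them with mutual distances greater than $\delta=8N^{-1/m}$. It has one point if $N<2^m$, and at most $(1+4/\delta)^m\le N$ points otherwise. Now apply (7). ∎

Suppose $m\ge2$, and apply Theorem 2 to these functions. Given $u\in U$, choose $i$ with $\sqrt{\phi(u)-a_i(u)}\le4N^{-1/m}$. By (4),
$$
|\hat\phi(u)-\phi(u)|\le H\sigma(8N^{-1/m}+H\sigma).
$$
If $x$ minimizes $\hat z(u,\cdot)$, then (2) and (4) give $\sqrt{z(u,x)-a_i(u)}\le\sqrt{\phi(u)-a_i(u)}+2H\sigma$. Hence
$$
z(u,x)-\phi(u)\le4H\sigma(4N^{-1/m}+H\sigma).
$$
Since $N^{-1/2}\le N^{-1/m}$ and $1/\gamma=1/2+1/m$, both errors are at most $2000H^2N^{-1/\gamma}\log(3N)$. This is at most $\varepsilon$ when $N$ is a sufficiently large multiple, depending only on $H$, of $(\varepsilon^{-1}\log\varepsilon^{-1})^\gamma$. Parts (i) and (ii) follow for $m\ge2$.

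If $m=1$, then $\Gamma$ is a monotone curve along which $u+u^*$ runs through an interval of length at most 3. Choose $N\ge2$ points of $\Gamma$ equally spaced in $u+u^*$, including both ends, and apply Theorem 2. On $[u_i,u_{i+1}]$, the functions $\phi-a_i$ and $\hat\phi-a_i$ are convex and nonnegative, and they agree at both endpoints. By (7), both are at most $9/N^2$ there. Taking $N=\lceil3\varepsilon^{-1/2}\rceil$ completes part (i).

We turn to part (iii). Fix an integer $J\ge1$, and put $r=2^{-J}$ and $D=mJ$. If $v$ is a vertex of the cube $[-1,1]^D$, then $\|s-v\|_1=D-\langle v,s\rangle$ is an affine function of $s$ on that cube. The next lemma gives a convex cost which rewards $s$ for displaying the digits of $u$.

LEMMA 4. *There are a polyhedral convex function $h$ on $[0,1]^m\times[-1,1]^D$, Lipschitz in $u$ with constant $4\sqrt m$, and points $u_v\in[0,1]^m$ indexed by $v\in\{\pm1\}^D$, such that*

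$$
h(u_v,s)=h(u_v,v)+r^2\|s-v\|_1. \tag{8}
$$

Proof. List $\{\pm1\}^J$ as $\beta_0,\dots,\beta_{2^J-1}$ so that consecutive vectors differ in one coordinate (a Gray code). For $t\in[0,1]$ and $s\in[-1,1]^J$, put

$$
h_1(t,s)=-r^2\langle\beta_0,s\rangle+r\sum_{i=1}^{2^J-1}\big(4(t-ir)+2r-r\langle\beta_i-\beta_{i-1},s\rangle\big)_+ . \tag{9}
$$

At $t=jr$, where $0\le j<2^J$, the expression in parentheses is nonnegative for $i\le j$ and nonpositive for $i>j$. The sum telescopes, and $h_1(jr,s)$ is a constant minus $r^2\langle\beta_j,s\rangle$. The slope of $h_1$ in $t$ lies in $[0,4]$. Let $h$ be the sum of $m$ copies of $h_1$, one for each coordinate of $u$, using disjoint blocks of coordinates of $s$. ∎

LEMMA 5. *There is an absolute constant $c_1\in(0,1)$ with the following property. For every integer $E\ge0$, there are an integer $L$ with $c_12^E\le L\le2^E$ and functions $\psi_1,\dots,\psi_L:\{\pm1\}^E\to[0,1]$ such that $\sum_j\psi_j\equiv L/2$ and*
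$$
\operatorname{ave}\Big|\sum_j\alpha_j\psi_j\Big|\ge c_1|\alpha|\qquad\text{for all }\alpha\in R^L .
$$

Proof. We use the following known fact [14]. There is an absolute $c_0\in(0,1)$ such that, if $L=\lfloor c_0R\rfloor\ge1$, some $R\times L$ matrix $Y$ with entries $\pm1$ satisfies $\|Y\alpha\|_1\ge c_0R|\alpha|$ for all $\alpha$.

To recall the proof, take independent random signs. For a fixed unit vector $\alpha$, the Paley–Zygmund inequality shows that each coordinate of $Y\alpha$ has modulus at least $1/2$ with probability at least $3/16$. By Hoeffding's inequality, $\|Y\alpha\|_1\ge R/16$ except with probability $e^{-R/128}$. With probability at least $3/4$, the operator norm of $Y$ is $O(\sqrt R)$. A union bound over a net of the unit sphere with $e^{O(L)}$ points gives the assertion.

Now let $R=2^{E-1}$. If $c_0R<1$, take $L=1$ and $\psi_1=1/2$. Otherwise index the rows of $Y$ by $e\in\{\pm1\}^{E-1}$ and put
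$$
\psi_j(\pm1,e)=\tfrac12\pm\tfrac14\Big(Y_{ej}-\frac1L\sum_{l}Y_{el}\Big).
$$
Let $\bar\alpha$ be the mean of the $\alpha_j$, and let $\alpha^0=\alpha-\bar\alpha(1,\dots,1)$. Then
$$
\sum_j\alpha_j\psi_j(\pm1,e)=\tfrac12L\bar\alpha\pm\tfrac14(Y\alpha^0)_e .
$$
The average modulus is at least $\max\{L|\bar\alpha|/2,\ c_0|\alpha^0|/4\}$, while $|\alpha|\le L|\bar\alpha|+|\alpha^0|$. ∎

Take $E=(m-2)_+J$, and write each vertex as $v=(v',v'')$ with $v''\in\{\pm1\}^E$. Put $\rho=2^{E-D}$ and $\lambda=r^2/\rho$. Then

$$
\lambda\le1,\qquad r^22^{-E/2}=2^{-D/\gamma}. \tag{10}
$$

Suppose $d'=d-D\ge1$. The outcomes are the triples $\xi=(w,b,j)$ with $w\in\{\pm1\}^{D-E}$, $1\le b\le d'$ and $1\le j\le L$. Let $\Xi$ be their set and $P$ the uniform measure on it. Note that $|\Xi|\ge c_1d'2^D$. For $(s,y)\in[-1,1]^D\times[-1,1]^{d'}$, define the polyhedral convex function
$$
f_\xi(s,y)=\max_{v:\,v'=w}\big(1+\psi_j(v'')y_b-\|s-v\|_1\big)_+-\frac\rho{2d'}\sum_ly_l .
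$$
Distinct vertices are at $\ell_1$-distance at least 2. Hence, for every vertex $v$,

$$
\begin{aligned}
f_\xi(v,y)&=1_{\{w=v'\}}\big(1+\psi_j(v'')y_b\big)-\frac\rho{2d'}\sum_ly_l,\\
f_\xi(s,y)&\ge f_\xi(v,y)-1_{\{w=v'\}}\|s-v\|_1 .
\end{aligned} \tag{11}
$$

Since $\sum_j\psi_j\equiv L/2$, it follows that

$$
\int f_\xi(v,y)\,dP=\rho,\qquad\int f_\xi(s,y)\,dP\ge\rho-\rho\|s-v\|_1. \tag{12}
$$

Let $\xi_1,\dots,\xi_H$ be independent with law $P$. For $u\in[0,1]^m$, the program is to minimize the expectation of
$$
h(u,s)+\frac\lambda H\sum_{t=1}^Hf_{\xi_t}(s,y^{t-1}).
$$
Here $s$ and $y^0$ are chosen at the start, and $y^t$ may depend on $\xi_1,\dots,\xi_t$. This has the form (1) with $x=(s,y)$ and $K=[-1,1]^d$, each later stage being constrained to copy $s$. The subprogram reached after $\xi_t$ has variational function
$$
\frac\lambda H\Big[f_{\xi_t}(s,y)+(H-t)\min_{\tilde y}\int f_\xi(s,\tilde y)\,dP\Big].
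$$
Each $f_\xi$ is Lipschitz with constant $D+2$ in the maximum norm. Thus we may take $V=2(D+2)\le6D$, while $\Lambda\le4m$. Division of all costs by $6D$ normalizes the program. Before this division, (8) and (12) give

$$
\phi(u_v)=h(u_v,v)+r^2. \tag{13}
$$

Consider any reduction. For each node $\omega$ other than a leaf, let $\nu(\omega)$ be the probability of reaching it. Let $\nu_\omega$ be the distribution of the next outcome, and put $\alpha_\omega=\nu_\omega-P$. At the parameter $u_v$, choose $s=v$, and choose $y$ optimally at each node. By (11) and (12),
$$
\min_y\int f_\xi(v,y)\,d\nu_\omega=\rho+\sum_{b,j}\alpha_\omega(v',b,j)-\sum_b\Big|\sum_j\alpha_\omega(v',b,j)\psi_j(v'')\Big| .
$$
Average over $v$. The middle term averages to zero, because $\alpha_\omega$ has total mass zero. By Lemma 5, the last sum averages to at least
$$
c_1\rho\sum_{w,b}|\alpha_\omega(w,b,\cdot)|\ge c_1\rho\,2^{-E/2}\|\alpha_\omega\|_1 .
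$$
Thus the averaged errors at different nodes have the same sign and cannot cancel. With (10) and (13) we obtain

$$
\operatorname{ave}_v\big[\phi(u_v)-\hat\phi(u_v)\big]\ge\frac{c_1}H\,2^{-D/\gamma}\sum_\omega\nu(\omega)\|\alpha_\omega\|_1. \tag{14}
$$

Let $\nu$ also denote the law of the whole path in the reduction. Replacing its conditional distributions by $P$ one stage at a time, starting from the last, shows that the sum in (14) is at least $\|\nu-P^H\|_1$. If the reduction has at most $|\Xi|^H/2$ scenarios, this norm is at least 1. The normalized program then has error at least $c_12^{-D/\gamma}/(6HD)$ at some $u_v$.

Choose the largest $J$ for which this quantity exceeds $\varepsilon$. Such a $J$ exists when $\varepsilon$ is small. Then $D\le2\log_2\varepsilon^{-1}$, so $d'\ge d/2$. Maximality gives $2^D\ge c_2(\varepsilon\log\varepsilon^{-1})^{-\gamma}$ with $c_2=c_2(m,H)>0$. A reduction with error at most $\varepsilon$ must therefore have more than $\frac12(c_1d'2^D)^H$ scenarios. This proves part (iii). ∎

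REMARK. The gain over the sampling exponent depends on the Lipschitz bound for $\phi$. To see this, repeat the construction with $E=D$, $\rho=\lambda=1$, and $h/r^2$ in place of $h$. The bound on $V$ is unchanged, and (14) holds with $2^{-D/2}$ in place of $2^{-D/\gamma}$. Thus, if only $V\le1$ is required and $\Lambda$ is unrestricted, part (iii) holds with exponent 2, even for $m=1$.

## 4. APPLICATIONS TO PROGRAMS WITH FIXED RECOURSE

Consider the two-stage linear program

$$
\begin{aligned}
\phi(u)&=\inf\Big\{\langle q_0,x\rangle+\int Q(x,\xi)\,dP\ \Big|\ Ax=b-A'u,\ x\ge0,\ x\in K_2\Big\},\\
Q(x,\xi)&=\inf\{\langle q,y\rangle\mid Wy=p-Tx,\ y\ge0\}.
\end{aligned} \tag{15}
$$

Here $x\in R^d$, $\xi=(q,p,T)$, and $u$ is restricted to a polytope in $R^m$. The set $K_2$ consists of the $x$ for which the second stage is almost surely feasible. The constraint $x\in K_2$ is retained when $P$ is replaced. Apart from boundedness, the hypotheses below are those of [17, Theorem 4].

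THEOREM 3. *Suppose $W$ is fixed, $\xi$ has finite variance, and $K_2$ is a polyhedron. Suppose also that for some $u$ the feasible set of* (15) *is bounded and the value is finite. Then* (15) *is a program of depth 1 with finite $V$ and $\Lambda$. For $0<\varepsilon\le1/2$, there is a distribution on at most $Cd(\varepsilon^{-1}\log\varepsilon^{-1})^\gamma$ of its outcomes such that*
$$
|\hat\phi(u)-\phi(u)|\le\varepsilon\max\{V,\Lambda\}
$$
*for every feasible $u$. The constant $C$ is absolute.*

Proof. All nonempty feasible sets of (15) have the same recession cone, so the feasible pairs $(u,x)$ form a polytope. Let $U$ and $K$ be its projections. Outside a null set of outcomes, which we discard, the second stage is feasible at each vertex of $K$ and hence throughout $K$.

A basic feasible solution shows that $Q(x,\xi)\le C_W|q|\,|p-Tx|$ on $K$, and this bound is integrable. Since the value of (15) is finite for some $u$, the dual of the second stage must be almost surely feasible. Linear programming duality gives

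$$
Q(x,\xi)=\max_{i\le k}\langle\pi_i(q),p-Tx\rangle\qquad(x\in K). \tag{16}
$$

Here the $\pi_i(q)$ are the feasible basic dual solutions, listed measurably and with repetitions if necessary. The number $k$ depends only on $W$, and $|\pi_i(q)|\le C_W|q|$. Thus $B(\xi)$ may be taken to be a constant multiple of $|q|\,\|T\|$, which is integrable.

The objective is therefore Lipschitz on $K$. By [17, Theorem 2(iii)], minimizing a function which is Lipschitz on a polyhedron, subject to linear constraints, gives a value which is Lipschitz in the feasible right-hand sides if it is finite. Hence $\Lambda<\infty$, and Theorem 1(i) applies after scaling. ∎

It follows that every optimal multiplier of the reduced program is within $2\varepsilon\max\{V,\Lambda\}$ of optimality in the dual of (15), at every feasible $u$.

One might hope to improve the exponent by inventing new outcomes, or by describing $\phi$ in some other way. The next theorem bounds the length of every possible description. Let $\mathcal S(m,d,k)$ be the class of functions
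$$
\phi(u)=\min_{s\in[-1,1]^d}\int\max_{i\le k}\ell_i(u,s;\xi)\,P(d\xi),\qquad u\in[0,1]^m,
$$
where $P$ is arbitrary and each $\ell_i(\cdot,\cdot;\xi)$ is affine and has size at most 1. The *size* of an affine function is the sum of the moduli of its coefficients, including the constant term. The *$\varepsilon$-entropy* of a class is the logarithm of the least number of uniform balls of radius $\varepsilon$ which cover it.

THEOREM 4. *Let $m,d\ge1$ and $k\ge2$. There are positive constants $C$ and $c$, depending only on $m$, such that the following hold for $0<\varepsilon\le c$.*

(i) *The $\varepsilon$-entropy of $\mathcal S(m,d,k)$ is at most $Ckd^2\varepsilon^{-\gamma}\log^3(d/\varepsilon)$.*

(ii) *If $d\ge2\log_2\varepsilon^{-1}$, it is at least $c\,(\varepsilon\log^3\varepsilon^{-1})^{-\gamma}$.*

Proof. Each member of the class has the form (1), with $x=(t,s)\in R^{m+d}$ and the constraint $t=u$. Here $V\le2$ and $\Lambda\le\sqrt m$. By Theorem 1(i), we may replace $P$ by a measure with $n\le C_md\varepsilon^{-\gamma}\log^2\varepsilon^{-1}$ atoms, at the cost of an error $\varepsilon/2$. Absorb the weights into the affine functions. There remain $nk(m+d+1)$ coefficients in $[-1,1]$. Rounding each to a multiple of $\varepsilon/(2n(m+d+1))$ costs at most another $\varepsilon/2$. Counting the rounded coefficients proves (i).

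For (ii), use the notation of §3, and split $s=(s',s'')$ in the same way as $v$. For $w\in\{\pm1\}^{D-E}$ and $S\subset\{1,\dots,E\}$, put
$$
\ell_{w,S}(s)=\sum_{j\in S}\frac{1+s''_j}2-\frac{E+1}2\|s'-w\|_1 .
$$
This function is affine on the cube. At a vertex $v$, it is an integer in $[0,E]$ if $v'=w$, and is at most $-1$ otherwise.

Let $\zeta_\pm$ be the piecewise linear function with breakpoints $-1,\dots,E-1$ which vanishes on $(-\infty,-1]$ and satisfies
$$
\zeta_\pm(i)=2(i+1)^2\pm(-1)^i,\qquad i=0,\dots,E.
$$
Its second differences are nonnegative, and its slopes lie in $[0,4(E+1)]$. Thus it is a nonnegative combination of the functions $(t-i)_+$, $-1\le i<E$, with total weight at most $4(E+1)$. For each assignment $\theta$ of signs to the $2^D$ pairs $(w,S)$, define
$$
F_\theta(s)=\frac{\lambda\,2^{-D}}{2(E+1)^2}\sum_{w,S}\zeta_{\theta(w,S)}\big(\ell_{w,S}(s)\big),\qquad\phi_\theta(u)=\min_{s\in[-1,1]^D}\{h(u,s)+F_\theta(s)\}.
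$$

Each $\ell_{w,S}-i$ has size at most $3(E+1)D$. So $F_\theta$ is a sum of positive parts of affine functions whose sizes total at most $6D$. By (9), the corresponding total for $h$, including its linear term, is at most $9m$. Hence $\phi_\theta/(15D)\in\mathcal S(m,D,2)$.

Fix a vertex $v$. The terms $\zeta_\pm(\ell_{w,S})$ with $w\ne v'$ are nonnegative and vanish at $v$. Each of the other $2^E$ terms is Lipschitz in $\|\cdot\|_1$ with constant $2(E+1)^2$. Therefore $F_\theta(s)\ge F_\theta(v)-r^2\|s-v\|_1$, and (8) gives
$$
\phi_\theta(u_v)=h(u_v,v)+F_\theta(v).
$$
For two assignments $\theta$ and $\tilde\theta$, it follows that
$$
\phi_\theta(u_v)-\phi_{\tilde\theta}(u_v)=\frac{\lambda\,2^{-D}}{2(E+1)^2}\sum_S\big(\theta(v',S)-\tilde\theta(v',S)\big)\prod_{j\in S}(-v''_j).
$$
The products are orthonormal functions of $v''$. If the assignments differ in at least $2^D/4$ places, then by (10) the root mean square of this difference over $v$ is at least $2^{-D/\gamma}/(2(E+1)^2)$.

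By Hoeffding's inequality and greedy selection, there are at least $\exp(2^D/8)$ assignments which differ pairwise in this many places. Since $E+1\le D$, the class $\mathcal S(m,D,2)$ contains at least that many functions at mutual distance at least $2^{-D/\gamma}/(30D^3)$. Choose the largest $J$ for which this distance exceeds $2\varepsilon$. Then $D\le2\log_2\varepsilon^{-1}\le d$ and $2^D\ge c_m(\varepsilon\log^3\varepsilon^{-1})^{-\gamma}$. This proves (ii). ∎

When $m=1$, the description of variational functions in [17] has a converse. Every Lipschitz convex function on $[0,1]$ is an affine function plus $\int(u-\xi)_+\,\mu(d\xi)$ for a finite measure $\mu$, and so arises from simple recourse. For $m\ge3$ the converse fails generically, however many variables are allowed. Let $\mathcal C$ be the compact space, in the uniform norm, of convex functions on $[0,1]^m$ which are bounded by 1 and Lipschitz with constant 1.

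COROLLARY. *If $m\ge3$, the members of $\mathcal C$ which are variational functions of programs satisfying the hypotheses of Theorem 3, of any finite size, form a set of first category in $\mathcal C$.*

Proof. Let $\phi$ be such a function, and rescale $x$ so that $K\subset[-1,1]^d$. Formula (16) extends the objective to a Lipschitz function on $R^d$. By Hoffman's theorem [7], the distance from $x$ to the feasible set for $u$ is at most a constant, independent of $u$, times the largest constraint violation. We may therefore minimize over the whole cube after adding a large multiple of that violation, which is a maximum of finitely many affine functions of $(u,x)$.

The sizes of the affine functions in (16) have an integrable positive majorant. Dividing them by it and changing the measure accordingly shows that $\phi\in M\mathcal S(m,d,k)$ for some integers $M,d,k$.

It remains to show that each of these countably many classes is nowhere dense in $\mathcal C$. Every ball in $\mathcal C$ contains a set $(1-t)f+t\,\mathcal C$ with $t>0$. By Bronshtein's theorem [3], the $\varepsilon$-entropy of $\mathcal C$, and hence of this set, is at least a positive multiple of $\varepsilon^{-m/2}$ for small $\varepsilon$. Since $\gamma<m/2$, Theorem 4(i) shows that the closure of $M\mathcal S(m,d,k)$ contains no such set. ∎

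We close with the limits of these results. Theorem 1(i) asserts the existence of a small tree, and no claim is made about the cost of finding it. Theorem 1(iii) concerns trees built from the original outcomes, and the recourse problems in its examples grow with $1/\varepsilon$. Theorem 4(ii) uses only simple recourse and applies to every form of description, but it gives no growth with $H$. Both lower bounds require $d$ to be at least of order $\log(1/\varepsilon)$, and we do not know the exact exponent for fixed $d>m\ge2$. For $m=2$ the exponents $\gamma$ and $m/2$ coincide, so the proof of the Corollary does not apply.
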